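\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{textcomp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cpl}{\text{\normalfont\textcent}}
\newcommand{\bic}[1]{#1^{\cpl\cpl'}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Aff}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

\title{Necessary and Sufficient Conditions\\
for the Capra-Convexity\\ of Functions of the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

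\begin{document}

\maketitle

\begin{abstract}
A function of the support depends on a vector only through the positions of its nonzero entries. Chancelier and De Lara proved that the nondecreasing finite-valued ones are Capra-convex on~$\RR^d$, provided that the source norm and its dual are orthant-strictly monotonic. We replace this sufficient condition by a characterization, valid for every norm and every extended-valued set function. In the finite-valued case, a function of the support is Capra-convex if and only if it is nondecreasing and constant on each segment of the unit sphere. If it is only nondecreasing, its uniform distance to its Capra-biconjugate equals its largest jump along such a segment. We extend these results to the matrix rank, and to Banach sequence spaces with the Fatou property. We also determine the norms of an arbitrary space with a basis for which all nondecreasing set functions that are continuous from below give Capra-convex functions. These norms include all the equivalent rotund norms if and only if the space is reflexive.
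\end{abstract}

\noindent{\bf Key words}: support of a vector, $\ell_0$ pseudonorm, Capra conjugacy, generalized convexity, faces of the unit ball, rotund norms, rank, reflexivity.

\section{Introduction}

Let $V=\{1,\ldots,d\}$ and write $\supp(x)=\{j\in V\mid x_j\neq0\}$ for $x\in\RR^d$. A \emph{function of the support mapping} (FSM) is a function $F\circ\supp$, where $F$ is defined on the subsets of~$V$. The basic example is the $\ell_0$~pseudonorm of sparse optimization, for which $F$ is the cardinality. An FSM is constant along rays, so its Fenchel biconjugate retains almost no information on it.

Generalized convexity \cite{Singer} allows couplings other than the scalar product. In \cite{CDL-hidden,CDL-l0}, Chancelier and De Lara introduced the Capra coupling $\scal{x}{y}/\norm{x}$, which depends on a \emph{source norm}~$\norm{\cdot}$. Assuming that this norm and its dual are both orthant-strictly monotonic, they showed that $\ell_0$ equals its Capra-biconjugate \cite{CDL-fact}, and that so does every nondecreasing finite-valued FSM \cite[Theorem~6]{CDL-support}. Later work has treated particular norms or particular functions. Le Franc, Chancelier and De Lara \cite{LCD} showed that $\ell_0$ is not Capra-convex for the $\ell_1$ and $\ell_\infty$ norms. Barbier, Chancelier, De Lara and Paravy \cite{BCDP} showed that the rank is Capra-convex for the Frobenius norm. Chancelier, De Lara, Le Franc and Rakotomandimby \cite{CDLR} characterized the Capra-convex functions with values in $\{0,+\infty\}$, with an explicit answer for rotund norms; such norms also appear in \cite{CDL-l0}, in the study of the level sets of~$\ell_0$. We know of no earlier necessary and sufficient condition on the norm, even for~$\ell_0$, and of no result on the Capra-convexity of FSM in infinite dimension.

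Here we determine all the pairs made of a norm on~$\RR^d$ and a set function for which Capra-convexity holds, and we compute the exact duality gap of every nondecreasing finite-valued FSM. The answer depends only on how the support varies along the segments of the unit sphere. We then treat infinite sequences, where Capra-subgradients may fail to exist and where compactness becomes an issue.

In Sect.~\ref{sec:main}, we fix the notation and state the main results. In Sect.~\ref{sec:faces}, we relate the Capra-biconjugate to the faces of the unit ball, and we give the proofs. In Sect.~\ref{sec:consequences}, we derive consequences for hidden convexity and variational formulations, we list all the cones of set functions that a norm can make Capra-convex, and we treat the rank. Sect.~\ref{sec:conclusion} is the conclusion. Appendix~\ref{sec:norms} contains two constructions of norms.

\section{Characterization of Capra-convex functions of the support mapping (FSM)}
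\label{sec:main}

In~\S\ref{ss:support}, we define aligned vectors and the classes of norms that we use. In~\S\ref{ss:capra}, we recall the Capra conjugacy. The results on~$\RR^d$ are stated in~\S\ref{ss:finite}, and those on sequence spaces in~\S\ref{ss:infinite}.

\subsection{The support mapping and aligned vectors}
\label{ss:support}

Let $(\XX,\norm{\cdot})$ be a nonzero separable real Banach space, with closed unit ball~$\BB$ and unit sphere~$\Sph$. Its dual is $(\XX^\star,\norm{\cdot}_\star)$, with closed unit ball~$\BB_\star$. The \emph{normalization mapping} is given by $n(x)=x/\norm{x}$ for $x\ne0$, and $n(0)=0$.

Whenever supports are involved, $\XX$ has a fixed Schauder basis $(e_j)_{j\in V}$. Either $V=\{1,\dots,d\}$ and $\XX=\RR^d$ with its canonical basis, or $V=\{1,2,\ldots\}$. We denote the coordinate functionals by~$e_j^\star$, and we put $x_j=\scal{x}{e_j^\star}$ for $x\in\XX$ and $y_j=\scal{e_j}{y}$ for $y\in\XX^\star$. Every $K\subset V$ is a support, namely that of $\sum_{j\in K}2^{-j}e_j/\norm{e_j}$.

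\begin{definition}
A set function $F:2^V\to\RR\cup\{+\infty\}$ is \emph{admissible} if it is nondecreasing and continuous from below, that is, $F(K)=\sup_m F(K\cap\{1,\dots,m\})$ for all $K\subset V$.
\end{definition}

For finite~$V$, admissible just means nondecreasing.

\begin{definition}
Two vectors $u,v\in\XX$ are \emph{aligned} if they are nonzero and $\norm{u+v}=\norm{u}+\norm{v}$. A function $f:\XX\to\RR\cup\{+\infty\}$ satisfies the \emph{alignment condition} if
\begin{equation}
u,v\text{ aligned},\quad f(u)<+\infty,\quad f(v)<+\infty
\quad\Longrightarrow\quad f(u)=f(v)=f(u+v).
\tag{A}\label{eq:A}
\end{equation}
\end{definition}

By a \emph{face} we mean a set
\[
E_y=\{x\in\BB\mid\scal{x}{y}=1\},\qquad\text{where }\norm{y}_\star=1 .
\]
Faces are convex subsets of~$\Sph$, and they cover~$\Sph$ by the Hahn--Banach theorem. Two vectors $u,v$ are aligned if and only if $n(u)$ and $n(v)$ lie in a common face; for the direct implication, take a face that contains $n(u+v)$. The segment $[n(u),n(v)]$ then lies in~$\Sph$ and contains $n(u+v)$. In particular, $u+v$ is aligned with~$u$. So, for a finite-valued~$f$, condition~\eqref{eq:A} says that $f(u)=f(v)$ for all aligned $u,v$.

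\begin{definition}
The norm $\norm{\cdot}$ is
\begin{itemize}
\item \emph{rotund} if aligned vectors are positive multiples of each other;
\item \emph{support-rotund} if aligned vectors have the same support;
\item \emph{orthant-monotonic} if $\norm{x}\le\norm{x'}$ whenever each $x_j$ lies between $0$ and~$x'_j$, and \emph{orthant-strictly monotonic} if, in addition, the inequality is strict for $x\neq x'$ (see \cite{CDL-osm}; the same definitions apply to the dual norm).
\end{itemize}
\end{definition}

Rotund norms are support-rotund. For a support-rotund norm, every FSM satisfies~\eqref{eq:A}.

\subsection{The Capra coupling}
\label{ss:capra}

The \emph{Capra coupling} \cite{CDL-l0} is $\cpl(x,y)=\scal{n(x)}{y}$, for $x\in\XX$ and $y\in\XX^\star$. The conjugate and the biconjugate of $f:\XX\to[-\infty,+\infty]$ are
\[
f^{\cpl}(y)=\sup_{x\in\XX}\bigl(\cpl(x,y)-f(x)\bigr),\qquad
\bic{f}(x)=\sup_{y\in\XX^\star}\bigl(\cpl(x,y)-f^{\cpl}(y)\bigr).
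\]
One has $\bic f\le f$, and $f$ is \emph{Capra-convex} when equality holds. For a finite-valued~$f$, the \emph{Capra-subdifferential} $\partial_{\cpl}f(x)$ is the set of all~$y$ such that $f(w)\ge f(x)+\cpl(w,y)-\cpl(x,y)$ for every $w\in\XX$.

Let $\Aff(f)$ be the set of continuous affine functions $a:\XX\to\RR$ such that $a\circ n\le f$. The function $\scal{\cdot}{y}-\beta$ belongs to $\Aff(f)$ exactly when $\beta\ge f^{\cpl}(y)$. Hence
\begin{equation}
\bic f(x)=\sup_{a\in\Aff(f)}a\bigl(n(x)\bigr).
\label{eq:minorants}
\end{equation}
Thus, the Capra-convex functions are the suprema of families of functions $a\circ n$. They are lower semicontinuous (lsc) on $\XX\setminus\{0\}$, and convex on every segment contained in~$\Sph$. The only one that takes the value~$-\infty$ is the constant~$-\infty$, so we leave this value aside.

\subsection{Capra-convexity of FSM on $\RR^d$}
\label{ss:finite}

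Our main result makes no assumption on the norm.

\begin{theorem}
\label{th:main}
Let $\norm{\cdot}$ be any source norm on~$\RR^d$, let $F:2^V\to\RR\cup\{+\infty\}$ be any set function, and let $f=F\circ\supp$.
\begin{itemize}
\item[(i)] The function $f$ is Capra-convex if and only if $F$ is nondecreasing and $f$ satisfies~\eqref{eq:A}.
\item[(ii)] If $F$ is nondecreasing and finite-valued, then
\begin{equation}
\sup_{x}\bigl(f(x)-\bic f(x)\bigr)=\sup\bigl\{f(v)-f(u)\bigm| u,v\text{ aligned}\bigr\}.
\label{eq:gap}
\end{equation}
\item[(iii)] If $F$ is finite-valued, then $f$ is Capra-convex if and only if $\partial_{\cpl}f(x)\neq\emptyset$ for all $x\in\RR^d$.
\end{itemize}
\end{theorem}

This identifies the norms for which the conclusion of \cite[Theorem~6]{CDL-support} is true.

\begin{corollary}
\label{co:norms}
For a source norm on~$\RR^d$, the following are equivalent:
\begin{itemize}
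\item[(a)] $F\circ\supp$ is Capra-convex for every nondecreasing $F:2^V\to\RR\cup\{+\infty\}$;
\item[(b)] the $\ell_0$ pseudonorm is Capra-convex;
\item[(c)] the norm is support-rotund.
\end{itemize}
\end{corollary}

The hypothesis of \cite[Theorem~6]{CDL-support} implies~(c), by Lemma~\ref{le:osm} below. The following norms on~$\RR^2$ satisfy~(c) but not that hypothesis.
\begin{itemize}
\item The norm $\norm{\cdot}_1+\norm{\cdot}_2$ is rotund. Its dual is not orthant-strictly monotonic, since it equals~$1$ at both $(2,0)$ and $(2,1)$.
\item The norm $q(x)=(x_1^2+x_1x_2+x_2^2)^{1/2}$ is rotund. It is not orthant-monotonic, since $q(1,-\frac12)<q(1,0)$.
\item The norm $\max\{q(x),\frac9{10}|x_1+x_2|\}$ is neither rotund nor orthant-monotonic. It is support-rotund, because the two flat parts of its sphere do not meet the axes.
\end{itemize}
At the other extreme lie the polyhedral norms. Each $n(e_j)$ then belongs to a facet of~$\BB$. No facet lies in a coordinate hyperplane, so every facet contains a vector with full support. The gap~\eqref{eq:gap} is therefore $F(V)-\min_jF(\{j\})$. For~$\ell_0$ it is $d-1$, in agreement with the formulas of \cite[Theorem~4]{LCD} for the $\ell_1$ and $\ell_\infty$ norms.

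\subsection{Capra-convexity of FSM on sequence spaces}
\label{ss:infinite}

We say that the norm has the \emph{Fatou property} if $\BB$, seen as a subset of~$\RR^V$, is closed for coordinatewise convergence. This holds for every norm on~$\RR^d$. It holds when $\XX$ is reflexive, as $\BB$ is then weakly compact. It also holds in nonreflexive spaces such as~$\ell_1$.

\begin{theorem}
\label{th:fatou}
Suppose that the source norm has the Fatou property. Let $F:2^V\to\RR\cup\{+\infty\}$ and $f=F\circ\supp$. Then
\begin{equation}
f\text{ is Capra-convex}\iff F\text{ is admissible and }f\text{ satisfies \eqref{eq:A}}.
\label{eq:criterion}
\end{equation}
If $F$ is admissible and finite-valued, then \eqref{eq:gap} holds.
\end{theorem}

Corollary~\ref{co:norms} has a counterpart in every space with a basis, in which support-rotundity is replaced by a uniform version of it.

\begin{theorem}
\label{th:any}
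For any source norm, with or without the Fatou property, the following are equivalent:
\begin{itemize}
\item[(a)] $F\circ\supp$ is Capra-convex for every admissible~$F$;
\item[(b)] for all $x\in\XX$ and $j\in\supp(x)$,
\begin{equation}
\inf\bigl\{\norm{x-u}\bigm| u\in\Sph,\ u_j=0\bigr\}>\norm{x}-1 .
\label{eq:uniform}
\end{equation}
\end{itemize}
These conditions imply that the norm is support-rotund. The converse is true if the norm has the Fatou property or is orthant-monotonic. In particular, (a) holds when the norm and its dual are orthant-strictly monotonic.
\end{theorem}

The last result tells in which spaces segments are enough, whatever the norm.

\begin{theorem}
\label{th:reflexive}
Let $V$ be infinite.
\begin{itemize}
\item[(i)] The following are equivalent:
\begin{itemize}
\item[(a)] $\XX$ is reflexive;
\item[(b)] the equivalence \eqref{eq:criterion} holds for every~$F$ and every equivalent norm;
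\item[(c)] $F\circ\supp$ is Capra-convex for every admissible~$F$ and every equivalent rotund norm.
\end{itemize}
\item[(ii)] The function $\ell_0:\XX\to\{0,1,\dots,+\infty\}$ is Capra-convex for every equivalent rotund norm if and only if $e_j/\norm{e_j}$ tends weakly to~$0$.
\end{itemize}
\end{theorem}

The proofs are given in \S\ref{ss:proof-main}--\S\ref{ss:proof-reflexive}.

\section{The Capra-conjugacy and the faces of the unit ball}
\label{sec:faces}

In~\S\ref{ss:local}, we show that affine minorants on a single face bound the biconjugate from below. In~\S\ref{ss:abstract}, we deduce a criterion and a gap formula for a class of functions that also contains the rank. The remaining subsections prove the results of Sect.~\ref{sec:main}.

\subsection{Localization of Capra-biconjugates to a face}
\label{ss:local}

\begin{definition}
A function $f:\XX\to\RR\cup\{+\infty\}$ is \emph{support-like} if it has the three properties below.
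\begin{itemize}
\item[(S1)] $f=f\circ n$, the value $f(0)$ is finite, and $f\ge f(0)$.
\item[(S2)] For all $u,v\in\XX$, the function $t\in[0,1]\mapsto f((1-t)u+tv)$ attains its maximum at all but countably many~$t$.
\item[(S3)] There is a linear subspace $Z\subset\XX^\star$, with $\norm{x}=\sup_{z\in Z\cap\BB_\star}\scal{x}{z}$ for all~$x$, such that the sets $\{w\in\BB\mid f(w)\le\alpha\}$, $\alpha\in\RR$, are compact for the topology $\tau=\sigma(\XX,Z)$.
\end{itemize}
\end{definition}

In finite dimension, (S3) holds with $Z=\XX^\star$ as soon as $f$ is lsc. In that setting, it is classical that a convex envelope can be computed face by face (see, for instance, \cite{TS}). The device of adding a large multiple of a norming functional is the one used in \cite{CDL-hidden,CDL-support}. Under~(S3), the norming functional need not be $\tau$-continuous, so we replace its multiples by sums of $\tau$-continuous approximations.

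\begin{lemma}
\label{le:local}
Let $f$ satisfy (S1) and (S3), and let $x\in E_y$. If $a$ is an affine function with linear part in~$Z$, and if $a\le f$ on~$E_y$, then $\bic f(x)\ge a(x)$.
\end{lemma}

\begin{proof}
After lowering $a$ by an arbitrarily small constant, we may assume that $a<f$ on~$E_y$. Put
\[
C=\{w\in\BB\mid f(w)\le a(w)\},\qquad M=\max\Bigl\{0,\ \sup_{\BB}a-f(0)\Bigr\}.
\]
The topology $\tau$ is Hausdorff, so (S3) makes $f$, and hence $f-a$, $\tau$-lsc on~$\BB$. Therefore $C$ is a $\tau$-closed subset of $\{w\in\BB\mid f(w)\le\sup_\BB a\}$, and it is $\tau$-compact. It does not meet~$E_y$.

By the bipolar theorem, $Z\cap\BB_\star$ is weak$^\star$ dense in~$\BB_\star$. As $\XX$ is separable, $\BB_\star$ is weak$^\star$ metrizable. So there are $y^k\in Z\cap\BB_\star$ that converge pointwise to~$y$. Fix $\varepsilon>0$. Since $\scal{x}{y}=1$, we may pass to a subsequence such that $\sum_k(1-\scal{x}{y^k})\le\varepsilon$. Define
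\[
g_m(w)=\sum_{k=1}^m\bigl(1-\scal{w}{y^k}\bigr).
\]
These functions are affine and $\tau$-continuous, and $0\le g_m\le g_{m+1}$ on~$\BB$. For $w\in C$, the terms of the sum tend to $1-\scal{w}{y}>0$, so $g_m(w)\to+\infty$. By compactness, there is an~$m$ such that $g_m>1$ on~$C$.

Let $b=a-Mg_m$. On~$C$ we have $b\le a-M\le f(0)\le f$, and on $\BB\setminus C$ we have $b\le a<f$. Since $f=f\circ n$, it follows that $b\in\Aff(f)$. By~\eqref{eq:minorants}, $\bic f(x)\ge b(x)\ge a(x)-M\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

\subsection{Capra-convexity and duality gap of support-like functions}
\label{ss:abstract}

\begin{proposition}
\label{pr:abstract}
Let $f:\XX\to\RR\cup\{+\infty\}$.
\begin{itemize}
\item[(i)] If $f$ satisfies (S1) and (S2) and is Capra-convex, then it satisfies~\eqref{eq:A}.
\item[(ii)] If $f$ satisfies (S1), (S3) and~\eqref{eq:A}, then it is Capra-convex.
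\item[(iii)] If $f$ is support-like and finite-valued, then \eqref{eq:gap} holds.
\end{itemize}
\end{proposition}

\begin{proof}
Under (S1), the constant $f(0)$ belongs to $\Aff(f)$, so $\bic f(0)=f(0)$. It is thus enough to compare $f$ and $\bic f$ on~$\Sph$.

\smallskip\noindent$\bullet$ (i) Let $u,v$ be aligned, with $f(u)$ and $f(v)$ finite. On the segment $[n(u),n(v)]\subset\Sph$, the function $f$ is convex, hence finite. By~(S2), it attains its maximum at a relative interior point, so it is constant. The segment contains $n(u+v)$, which gives~\eqref{eq:A}.

\smallskip\noindent$\bullet$ (ii) Let $x\in\Sph$, choose a face $E_y\ni x$, and put $D=\{w\in E_y\mid f(w)<+\infty\}$. If $D$ is empty, Lemma~\ref{le:local} applies to all constants, so $\bic f(x)=+\infty$.

Suppose that $D$ is not empty. For $u,v\in D$ and $0<t<1$, the vectors $(1-t)u$ and $tv$ are aligned. By~\eqref{eq:A}, the set $D$ is convex and $f$ has a constant value~$c$ on it. If $x\in D$, Lemma~\ref{le:local} with $a=c$ gives $\bic f(x)\ge c=f(x)$.

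If $x\notin D$, then $x$ is outside the $\tau$-closed set $\{w\in\BB\mid f(w)\le c\}$, hence outside the $\tau$-closure of the convex set~$D$. By separation, there are $z\in Z$ and $s\in\RR$ such that $\scal{w}{z}\le s<\scal{x}{z}$ for all $w\in D$. For every $\lambda>0$, the function $a=c+\lambda(\scal{\cdot}{z}-s)$ is below $f$ on~$E_y$. Letting $\lambda\to+\infty$ in Lemma~\ref{le:local}, we get $\bic f(x)=+\infty$.

\smallskip\noindent$\bullet$ (iii) Let $G$ and $\Delta$ be the left and right sides of~\eqref{eq:gap}. Suppose that $\Delta$ is finite, and let $x\in E_y$. The constant $f(x)-\Delta$ is below $f$ on~$E_y$. Hence $G\le\Delta$, by Lemma~\ref{le:local}.

Conversely, let $u,v\in\Sph$ be aligned, and put $w_t=(1-t)u+tv\in\Sph$. By~\eqref{eq:minorants}, we have $\bic f(w_t)\le(1-t)f(u)+tf(v)$. By~(S2), there are arbitrarily small $t>0$ with $f(w_t)\ge f(v)$. For these,
\[
G\ge f(w_t)-\bic f(w_t)\ge(1-t)\bigl(f(v)-f(u)\bigr).
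\]
Letting $t\to0$, we obtain $G\ge\Delta$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:fatou}, and of Corollary~\ref{co:norms}}
\label{ss:proof-main}

\begin{lemma}
\label{le:fsm}
Let $F:2^V\to\RR\cup\{+\infty\}$ and $f=F\circ\supp$.
\begin{itemize}
\item[(i)] If $f$ is Capra-convex, then $F$ is admissible.
\item[(ii)] If $F$ is admissible and $F(\emptyset)$ is finite, then $f$ satisfies (S1) and (S2), and it is lsc for coordinatewise convergence. If moreover the norm has the Fatou property, then $f$ is support-like.
\end{itemize}
\end{lemma}

\begin{proof}
\noindent$\bullet$ (i) Let $\emptyset\ne K\subset L$. Take $x\in\Sph$ with support~$K$, and $x'$ with support $L\setminus K$. As $f$ is lsc at~$x$,
\[
F(K)\le\liminf_{\varepsilon\downarrow0}f(x+\varepsilon x')=F(L).
\]
For $a\in\Aff(f)$ we have $a(0)=\frac12(a(x)+a(-x))\le F(K)$, so $F(\emptyset)\le F(K)$ by~\eqref{eq:minorants}. Thus $F$ is nondecreasing. The partial sums $\sum_{j\le m}x_je_j$ tend to~$x$, so $F(K)\le\sup_mF(K\cap\{1,\dots,m\})$. The reverse inequality follows from monotonicity.

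\smallskip\noindent$\bullet$ (ii) Property (S1) is clear. The support of $(1-t)u+tv$ is contained in $\supp(u)\cup\supp(v)$, and each index of this union is missing for at most one~$t$. This gives~(S2). By admissibility, the set $\{f>\alpha\}$ is the union, over the finite $K$ with $F(K)>\alpha$, of the sets $\{x\mid x_j\ne0\text{ for all }j\in K\}$. So it is open for coordinatewise convergence.

Now suppose that the Fatou property holds, and let $Z$ be the linear span of the~$e_j^\star$. Then $\tau$ is the topology of coordinatewise convergence. Each coordinate is bounded on~$\BB$, so $\BB$ is $\tau$-compact by Tychonoff's theorem, and so are its $\tau$-closed subsets $\{w\in\BB\mid f(w)\le\alpha\}$. Finally, $\BB$ is $\tau$-closed, convex and symmetric, so the bipolar theorem gives $\norm{x}=\sup_{z\in Z\cap\BB_\star}\scal{x}{z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fatou}]
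By Lemma~\ref{le:fsm}(i), we may assume that $F$ is admissible. If $F(\emptyset)=+\infty$, then $f\equiv+\infty$ and both sides of~\eqref{eq:criterion} are true. Otherwise $f$ is support-like by Lemma~\ref{le:fsm}(ii), and Proposition~\ref{pr:abstract} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Items (i) and (ii) are the finite-dimensional case of Theorem~\ref{th:fatou}. We prove~(iii). If $y\in\partial_{\cpl}f(x)$, then $f(x)+\scal{\cdot-n(x)}{y}$ belongs to $\Aff(f)$, so $\bic f(x)=f(x)$.

Conversely, let $f$ be Capra-convex. Then $0\in\partial_{\cpl}f(0)$, as $F$ is nondecreasing. Let $x\neq0$, and choose a face $E_y\ni n(x)$. The set $C=\{w\in\BB\mid f(w)<f(x)\}$ is compact, because $f$ is lsc and takes finitely many values. By~\eqref{eq:A}, it does not meet~$E_y$, so $\scal{\cdot}{y}\le1-\delta$ on~$C$ for some $\delta>0$. For $\lambda\ge(f(x)-f(0))/\delta$, we get $f(w)\ge f(x)+\lambda(\scal{w}{y}-1)$ for all $w\in\BB$. Hence $\lambda y\in\partial_{\cpl}f(x)$.
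\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:norms}]
Clearly (a) implies~(b), and (c) implies~(a) by Theorem~\ref{th:main}. Assume~(b), and let $u,v\in\Sph$ be aligned. Some $w\in[u,v]$ has support $\supp(u)\cup\supp(v)$. As $w$ is aligned with $u$ and with~$v$, condition~\eqref{eq:A} gives $\ell_0(u)=\ell_0(w)=\ell_0(v)$. Hence $\supp(u)=\supp(w)=\supp(v)$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main}(iii) is false in infinite dimension, so Theorem~\ref{th:fatou} cannot be obtained by exhibiting subgradients, as is done in \cite{CDL-support}. On~$\ell_2$, take $F(K)=\sum_{j\in K}2^{-j}$, which gives a Capra-convex~$f$, and the unit vector with $x_j=\sqrt3\,2^{-j}$. Suppose that $y\in\partial_{\cpl}f(x)$. Since $f\le f(x)$, the point $x$ maximizes $\scal{\cdot}{y}$ on~$\Sph$, so $y=\lambda x$ with $\lambda\ge0$. Testing at $x-x_je_j$ gives $2^{-j}\le\lambda\bigl(1-(1-x_j^2)^{1/2}\bigr)\le3\lambda4^{-j}$, which fails for large~$j$.
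\end{remark}

\subsection{Proof of Theorem~\ref{th:any}}
\label{ss:proof-any}

\begin{lemma}
\label{le:osm}
If the norm and its dual are orthant-strictly monotonic, then the norm is support-rotund.
\end{lemma}

\begin{proof}
Let $x\in E_y$. If $x_j\ne0=y_j$, then $1=\scal{x-x_je_j}{y}\le\norm{x-x_je_j}<1$. If $x_j=0\ne y_j$, then $1=\scal{x}{y-y_je_j^\star}\le\norm{y-y_je_j^\star}_\star<1$. Both are impossible, so all the points of~$E_y$ have support $\{j\mid y_j\neq0\}$.
\end{proof}

For $j\in V$, let $\chi_j(x)=1$ if $x_j\neq0$, and $\chi_j(x)=0$ otherwise. This is the FSM of an admissible set function.

\begin{proof}[Proof of Theorem~\ref{th:any}]
\noindent$\bullet$ \emph{(a) implies (b).} The infimum in~\eqref{eq:uniform} is always at least $\norm{x}-1$. If \eqref{eq:uniform} fails, there are $u^k\in\Sph$ with $u^k_j=0$ and $r_k=1+\norm{x-u^k}\to\norm{x}$. We have the convex combination
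\[
\frac{x}{r_k}=\frac1{r_k}\,u^k+\Bigl(1-\frac1{r_k}\Bigr)\,n(x-u^k).
\]
So every $a\in\Aff(\chi_j)$ satisfies $a(x/r_k)\le1-1/r_k$. In the limit, $\bic{\chi_j}(x)\le1-1/\norm{x}<\chi_j(x)$, and (a) fails.

\smallskip\noindent$\bullet$ \emph{(b) implies that each $\chi_j$ is Capra-convex.} Since $0\in\Aff(\chi_j)$, we only have to consider $x\in\Sph$ with $x_j\neq0$. Let $C=\{u\in\BB\mid u_j=0\}$ and $r>1$. The distance from $rx$ to~$C$ exceeds $r-1$. Otherwise, as $\norm{rx-u}\ge r-\norm{u}$, there would be $u^k\in C$ with $\norm{rx-u^k}\to r-1$ and $\norm{u^k}\to1$, and the vectors $n(u^k)$ would contradict~\eqref{eq:uniform} at~$rx$.

We separate the convex set $C$ from an open ball with center $rx$ and radius larger than $r-1$. This gives $y$ with $\norm{y}_\star=1$ and $r\scal{x}{y}-s>r-1$, where $s=\sup_C\scal{\cdot}{y}$. In other words,
\[
1-s>r\bigl(1-\scal{x}{y}\bigr)\ge0 .
\]
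The function $a=(\scal{\cdot}{y}-s)/(1-s)$ is at most $0$ on~$C$ and at most $1$ on~$\BB$, so $a\in\Aff(\chi_j)$. Moreover $a(x)>1-1/r$. Letting $r\to+\infty$, we get $\bic{\chi_j}(x)=1$.

\smallskip\noindent$\bullet$ \emph{If each $\chi_j$ is Capra-convex, then (a) holds.} Let $F$ be admissible. The case $F\equiv+\infty$ is trivial, so we may subtract a constant and assume that $F(\emptyset)=0$. Then
\[
F\circ\supp=\sup\Bigl\{t\Bigl(1-|K|+\sum_{j\in K}\chi_j\Bigr)\Bigm| K\text{ finite},\ t\in\RR,\ 0\le t\le F(K)\Bigr\},
\]
because the function in the supremum equals $t$ at~$x$ if $K\subset\supp(x)$, and is nonpositive otherwise. Each $\chi_j$ is a supremum of functions $a\circ n$, hence so is the right side.

\smallskip\noindent$\bullet$ \emph{Comparison with support-rotundity.} Under~(a), each $\chi_j$ satisfies~\eqref{eq:A} by Lemma~\ref{le:fsm}(ii) and Proposition~\ref{pr:abstract}(i). So the norm is support-rotund. Under the Fatou property, the converse follows from Theorem~\ref{th:fatou}.

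Now let the norm be orthant-monotonic, and suppose that \eqref{eq:uniform} fails, with $x$, $j$ and $u^k$ as in the first step. Let $I_i$ be the closed interval with ends $0$ and~$x_i$. For $(v_i)\in\prod_iI_i$ and $m<m'$, we have
\[
\Bigl\lVert\sum_{m<i\le m'}v_ie_i\Bigr\rVert\le\Bigl\lVert\sum_{m<i\le m'}x_ie_i\Bigr\rVert .
\]
So the series $\sum_iv_ie_i$ converges uniformly on the compact space $\prod_iI_i$, and its sums form a norm compact set $Q\subset\XX$.

Define $v^k\in Q$ by letting $v^k_i$ be the point of~$I_i$ nearest to~$u^k_i$. Then $v_i^k$ lies between $0$ and~$u^k_i$, and $x_i-v^k_i$ lies between $0$ and $x_i-u_i^k$. Hence $v^k_j=0$, $\norm{v^k}\le1$ and $\norm{x-v^k}\le\norm{x-u^k}$. A norm cluster point $v$ of $(v^k)$ satisfies $v_j=0$, $\norm{v}\le1$ and $\norm{x-v}\le\norm{x}-1$. If $n(x)\in E_y$, then $\scal{v}{y}=\norm{x}-\scal{x-v}{y}\ge1$, so $v\in E_y$. Thus $x$ and $v$ are aligned and have different supports, and the norm is not support-rotund.

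\smallskip
The last assertion of the theorem now follows from Lemma~\ref{le:osm}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:reflexive}}
\label{ss:proof-reflexive}

We use Lemma~\ref{le:renorm} of the Appendix. It builds a rotund norm whose sphere contains segments asymptotically.

\begin{proof}
\noindent$\bullet$ (i) If $\XX$ is reflexive, every equivalent norm has the Fatou property, so (a) implies~(b). For a rotund norm every FSM satisfies~\eqref{eq:A}, so (b) implies~(c).

Suppose that $\XX$ is not reflexive. Then neither is the closed hyperplane $H=\{x\mid x_1=0\}$. By the Eberlein--\v{S}mulian theorem, $H$ contains a bounded sequence $(h^k)$ with no weak cluster point in~$H$, hence none in~$\XX$. It has a weak$^\star$ cluster point in~$\XX^{\star\star}$, which must lie outside~$\XX$. We apply Lemma~\ref{le:renorm} with $\bar x=e_1$ and $w^k=e_1+h^k$. Since $\chi_1(\bar x-w^k)=0$, we obtain an equivalent rotund norm for which $\bic{\chi_1}(e_1)\le\frac12<\chi_1(e_1)$. So (c) fails.

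\smallskip\noindent$\bullet$ (ii) Put $\hat e_j=e_j/\norm{e_j}$. Whether $\hat e_j$ tends weakly to~$0$ does not depend on the choice of an equivalent norm. Suppose that it does, and that $\norm{\cdot}$ is rotund. For a Schauder basis, $M=\sup_j\norm{e_j}\norm{e_j^\star}_\star$ is finite. The set $W=\{t\hat e_j\mid |t|\le M,\ j\in V\}$ is weakly compact, being a continuous image of $[-M,M]\times(\{\hat e_j\mid j\in V\}\cup\{0\})$. For an integer $m\ge1$, the set $\{w\in\BB\mid\ell_0(w)\le m\}$ is contained in the sum of $m$ copies of~$W$. It is weakly closed by Lemma~\ref{le:fsm}(ii), hence weakly compact. So $\ell_0$ satisfies (S3) with $Z=\XX^\star$, and it is Capra-convex by Proposition~\ref{pr:abstract}(ii).

Suppose now that $\hat e_j$ does not tend weakly to~$0$. There are $y\in\XX^\star$ and indices $4<j_1<j_2<\cdots$ with $\inf_k|\scal{\hat e_{j_k}}{y}|>0$. A weak$^\star$ cluster point of $(\hat e_{j_k})$ in $\XX^{\star\star}$ is nonzero and vanishes on every~$e_i^\star$, so it is not in~$\XX$. We apply Lemma~\ref{le:renorm} with
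\[
\bar x=e_1+e_2+e_3+e_4,\qquad w^k=e_1+e_2-e_3-e_4+\hat e_{j_k}.
\]
Since $\ell_0(\bar x\pm w^k)=3$, we obtain an equivalent rotund norm for which $\bic{\ell_0}(\bar x)\le3<4=\ell_0(\bar x)$.
\end{proof}

\section{Hidden convexity, cones of Capra-convex FSM, and the rank}
\label{sec:consequences}

In this section the dimension is finite. In~\S\ref{ss:hidden}, we revisit the hidden convexity and the variational formulation of \cite[Sect.~4]{CDL-support}, for an arbitrary norm. In~\S\ref{ss:cones}, we describe all the forms that the alignment condition can take. In~\S\ref{ss:rank}, we turn to matrices.

\subsection{Hidden convexity and variational formulation for any source norm}
\label{ss:hidden}

\begin{proposition}
Let $\norm{\cdot}$ be any norm on~$\RR^d$, let $F:2^V\to\RR$ be nondecreasing, and let $f=F\circ\supp$.
\begin{itemize}
\item[(i)] The function $f$ agrees on~$\Sph$ with a proper convex lsc function if and only if it satisfies~\eqref{eq:A}.
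\item[(ii)] For all $x\neq0$,
\begin{equation}
\bic f(x)=\frac1{\norm{x}}\min\Bigl\{\sum_{i=1}^d\norm{z^i}\,f(z^i)\Bigm|\sum_{i=1}^dz^i=x,\ \sum_{i=1}^d\norm{z^i}\le\norm{x}\Bigr\}.
\label{eq:variational}
\end{equation}
The right side equals $f(x)$ for all $x\ne0$ if and only if $f$ satisfies~\eqref{eq:A}.
\end{itemize}
\end{proposition}

\begin{proof}
\noindent$\bullet$ (i) Under~\eqref{eq:A}, the supremum of $\Aff(f)$ is a suitable function, by Theorem~\ref{th:main} and~\eqref{eq:minorants}. Conversely, the proof of Proposition~\ref{pr:abstract}(i) uses Capra-convexity only through the convexity of $f$ on the segments of~$\Sph$.

\smallskip\noindent$\bullet$ (ii) We may assume that $x\in\Sph$. A feasible family satisfies $\sum_i\norm{z^i}=1$, so $x=\sum_i\norm{z^i}\,n(z^i)$ is a convex combination. By~\eqref{eq:minorants}, $\bic f(x)\le\sum_i\norm{z^i}f(z^i)$.

For the converse, choose a face $E_y\ni x$. On the hyperplane $\{\scal{\cdot}{y}=1\}$, which has dimension $d-1$, let $h$ be equal to $f$ on~$E_y$ and to $+\infty$ elsewhere. We use the following fact \cite[2.31 and 3.47]{RW}: if a function on~$\RR^m$ is proper and lsc with bounded domain, then its convex hull is proper and lsc, and each finite value of the hull is attained by a convex combination of $m+1$ points. Thus, the convex hull of~$h$ takes at~$x$ a value $\sum_{i=1}^d\lambda_if(w^i)$, where $x=\sum_i\lambda_iw^i$ is a convex combination of points of~$E_y$. This hull is the supremum of its affine minorants, and each of them extends to an affine function on~$\RR^d$ that is below $f$ on~$E_y$. By Lemma~\ref{le:local}, $\bic f(x)\ge\sum_i\lambda_if(w^i)$. Taking $z^i=\lambda_iw^i$ proves~\eqref{eq:variational}. The last assertion follows from Theorem~\ref{th:main}.
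\end{proof}

The formula of \cite{CDL-support} is a convex program with one latent vector for each nonempty subset of~$V$. Formula~\eqref{eq:variational} is not a convex program, but it shows that $d$ latent vectors are enough. Fewer are not enough in general, as one sees with $f=\ell_0$, the $\ell_1$ norm and $x=(1,\dots,1)$.

\subsection{The cones of Capra-convex FSM}
\label{ss:cones}

Let $\mathcal P$ be the set of pairs $(K,j)$ with $\emptyset\ne K\subset V$ and $j\in V\setminus K$. For $\mathcal E\subset\mathcal P$, consider the polyhedral cone
\[
\mathcal C_{\mathcal E}=\bigl\{F:2^V\to\RR\text{ nondecreasing}\bigm|F(K\cup\{j\})=F(K)\text{ for all }(K,j)\in\mathcal E\bigr\}.
\]

\begin{theorem}
\label{th:cones}
For every norm on~$\RR^d$, the set of all $F:2^V\to\RR$ such that $F\circ\supp$ is Capra-convex is one of the cones~$\mathcal C_{\mathcal E}$. Conversely, every cone $\mathcal C_{\mathcal E}$ arises in this way, from an orthant-strictly monotonic norm that is invariant under changes of signs.
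\end{theorem}

\begin{proof}
Given a norm, let $\mathcal E$ be the set of $(K,j)\in\mathcal P$ for which there are aligned $u,w$ with $\supp(u)\subset K$ and $K\cup\{j\}\subset\supp(w)$. If $F\circ\supp$ is Capra-convex, then $F\in\mathcal C_{\mathcal E}$ by Theorem~\ref{th:main}.

Now let $F\in\mathcal C_{\mathcal E}$, and let $u,v\in\Sph$ be aligned. Choose $w\in[u,v]$ with support $\supp(u)\cup\supp(v)$. When we go from $\supp(u)$ to $\supp(w)$ by adding one index at a time, every step is a pair of~$\mathcal E$. So $F(\supp(u))=F(\supp(w))$, and the same holds for~$v$. Hence \eqref{eq:A} holds, and $F\circ\supp$ is Capra-convex.

The second assertion follows from Theorem~\ref{th:main} and from Lemma~\ref{le:prescribed} of the Appendix.
\end{proof}

Support-rotund norms give $\mathcal C_\emptyset$, and polyhedral norms give~$\mathcal C_{\mathcal P}$.

\subsection{Functions of the rank}
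\label{ss:rank}

Let $\XX$ be the space of real $m\times m'$ matrices, let $d=\min(m,m')$, and let $s(M)\in\RR^d$ be the vector of singular values of~$M$, in nonincreasing order. The unitarily invariant norms are the norms $g\circ s$, where $g$ is a norm on~$\RR^d$ that is invariant under permutations and changes of signs. By the Ky Fan inequalities, any such $g$ satisfies
\begin{equation}
g\bigl(s(M+M')\bigr)\le g\bigl(s(M)+s(M')\bigr);
\label{eq:kyfan}
\end{equation}
see \cite[Sect.~IV.2]{Bhatia} for both facts.

\begin{theorem}
Let $\norm{\cdot}$ be any norm on $m\times m'$ matrices, and let $\varphi:\{0,\dots,d\}\to\RR$ be nondecreasing.
\begin{itemize}
\item[(i)] The gap formula~\eqref{eq:gap} holds for $f=\varphi\circ\rk$. In particular, the rank is Capra-convex if and only if aligned matrices have the same rank.
\item[(ii)] If $\norm{\cdot}=g\circ s$ is unitarily invariant, the gap of $\varphi\circ\rk$ equals the gap of $\varphi\circ\ell_0$ for the source norm~$g$. In particular, the rank is Capra-convex if and only if $g$ is support-rotund.
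\end{itemize}
\end{theorem}

\begin{proof}
\noindent$\bullet$ (i) The function $f$ satisfies (S1), and it satisfies (S3) because it is lsc. Along a segment, a minor is a polynomial in the parameter. If it is nonzero at one point, it vanishes at finitely many points. This gives~(S2), and Proposition~\ref{pr:abstract}(iii) applies.

\smallskip\noindent$\bullet$ (ii) If $M$ and $M'$ are aligned, then $s(M)$ and $s(M')$ are aligned for~$g$, by~\eqref{eq:kyfan}. If two vectors are aligned for~$g$, then the corresponding diagonal matrices are aligned. Both correspondences match the rank with~$\ell_0$, so the right side of~\eqref{eq:gap} is the same for the two functions.
\end{proof}

The right side of the variational lower bound for the rank in \cite[Theorem~7]{BCDP} is $\bic{\rk}$, and equality is proved there for the Frobenius norm. By~(i), equality holds at all matrices precisely when aligned matrices have the same rank. This covers the Schatten $p$-norms and the entrywise $\ell_p$ norms for $1<p<\infty$.

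\section{Conclusion}
\label{sec:conclusion}

On~$\RR^d$, the Capra-convexity of a function of the support comes down to two requirements: the set function is nondecreasing, and the alignment condition holds. No monotonicity of the source norm is involved. For a nondecreasing finite-valued set function, the duality gap is the largest violation of the alignment condition, so $\ell_0$ is either Capra-convex or at uniform distance at least one from its biconjugate. The same is true of the rank.

In sequence spaces, continuity from below has to be added. The criterion then remains valid under the Fatou property, and it is valid for all equivalent norms exactly in reflexive spaces. Without the Fatou property, we have characterized the norms that work for all admissible set functions at once; a criterion for each individual set function is left open. We have not considered supports of functions on nonatomic measure spaces.

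\appendix

\section{Two constructions of source norms}
\label{sec:norms}

\subsection{Norms with prescribed changes of support}

For $K\subset V$, we write $x_K$ for the vector obtained from $x\in\RR^d$ by setting to zero the entries outside~$K$.

\begin{lemma}
\label{le:prescribed}
For every $\mathcal E\subset\mathcal P$, there is an orthant-strictly monotonic norm~$N$ on~$\RR^d$, invariant under changes of signs, with the following property. Two distinct subsets of~$V$ are the supports of two aligned vectors if and only if they are $K$ and $K\cup\{j\}$ for some $(K,j)\in\mathcal E$.
\end{lemma}

\begin{proof}
Let $\eta=1/(8d)$. For $(K,j)\in\mathcal P$, put $L=K\cup\{j\}$ and $R=V\setminus L$, and define
\[
p_{K,j}(x)=\frac{\norm{x_K}_1}{\sqrt{|K|}}+\eta|x_j|,\qquad
N_{K,j}(x)=\Bigl(p_{K,j}(x)^2+\tfrac12\norm{x_R}_2^2\Bigr)^{1/2}.
\]
Let $N$ be the maximum of $\norm{\cdot}_2$ and of the $N_{K,j}$ for $(K,j)\in\mathcal E$. Each of these functions is a norm that depends only on the~$|x_i|$ and is strictly increasing in each of them. So the same is true of~$N$.

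\smallskip\noindent$\bullet$ \emph{No other pair of supports occurs.} Let $[u,v]$ be a segment of the unit sphere of~$N$, with $\supp(u)\ne\supp(v)$. Its midpoint has Euclidean norm less than~$1$. So some $N_{K,j}$, with $(K,j)\in\mathcal E$, equals~$1$ at the midpoint, and hence on the whole segment by convexity. The convex functions $p_{K,j}(x)^2$ and $\frac12\norm{x_R}_2^2$ have a constant sum on $[u,v]$, so both are affine there. This forces $u_R=v_R$.

Let $w\in\{u,v\}$. From $\norm{w}_2\le1=N_{K,j}(w)$ and the Cauchy--Schwarz inequality, we get
\begin{equation}
\norm{w_L}_2^2+\tfrac12\norm{w_R}_2^2\le p_{K,j}(w)^2\le
\Bigl(\frac{|K\cap\supp(w)|}{|K|}+\eta^2\chi_j(w)\Bigr)\norm{w_L}_2^2 .
\label{eq:cs}
\end{equation}
If $K\not\subset\supp(w)$, the factor in parentheses is at most $1-1/d+\eta^2<1$. Then $w=0$, which is false. So both supports contain~$K$, and they can differ only at~$j$, say $u_j=0\ne v_j$. Now \eqref{eq:cs} gives $u_R=0$. Hence $\supp(u)=K$ and $\supp(v)=K\cup\{j\}$.

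\smallskip\noindent$\bullet$ \emph{Every pair of $\mathcal E$ occurs.} Let $(K,j)\in\mathcal E$ and $k=|K|$. Put $u=k^{-1/2}\sum_{i\in K}e_i$ and $u^t=(1-\eta t)u+te_j$. For small $t\ge0$, we have
\[
N_{K,j}(u^t)=1,\qquad
N_{K,j'}(u^t)^2\le\norm{u^t}_2^2=(1-\eta t)^2+t^2\le1\quad\text{for }j'\notin K\cup\{j\}.
\]
Consider next $(K',j')\in\mathcal P$ with $K'\neq K$, and put $k'=|K'|$ and $m=|K\cap K'|$. Then $p_{K',j'}(u)\le m/\sqrt{kk'}+\eta$, so
\[
N_{K',j'}(u)^2\le\frac{m^2}{kk'}+\frac{k-m}{2k}+3\eta .
\]
If $m<k$, the first two terms add up to at most $\frac mk+\frac{k-m}{2k}\le1-\frac1{2d}$. If $m=k$, then $k'>k$, and they add up to $k/k'\le1-\frac1d$. In both cases $N_{K',j'}(u)<1$, so $N_{K',j'}(u^t)<1$ for small~$t$.

Therefore $N(u^t)=1$ for all small $t\ge0$. For small $t>0$, the vectors $u$ and $u^t$ are aligned, with supports $K$ and $K\cup\{j\}$.
\end{proof}

\subsection{Rotund norms with asymptotic segments}

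The idea of making an extreme point of the unit ball disappear in the bidual is not new. Godun \cite{Godun} used it to characterize reflexivity, and Morris \cite{Morris} built rotund norms on separable spaces containing~$c_0$ for which all extreme points disappear. We need a version in which the point and the direction are prescribed.

\begin{lemma}
\label{le:renorm}
Let $\bar x\in\XX\setminus\{0\}$, and let $(w^k)$ be a bounded sequence in~$\XX$ that has a weak$^\star$ cluster point $\omega\in\XX^{\star\star}\setminus\XX$. There is an equivalent rotund norm~$N$ such that, with $N$ as source norm, every $f:\XX\to\RR\cup\{+\infty\}$ satisfies
\[
\bic f(\bar x)\le\sup_k\frac{f(\bar x+w^k)+f(\bar x-w^k)}2 .
\]
\end{lemma}

\begin{proof}
The subspace $\ker\omega\subset\XX^\star$ separates the points of~$\XX$. Indeed, a nonzero $x$ annihilated by $\ker\omega$ would be a nonzero multiple of~$\omega$, whereas $\omega\notin\XX$. Choose $y^0\in\ker\omega$ with $\scal{\bar x}{y^0}=1$. As $\XX\setminus\{0\}$ is a Lindel\"of space, we can also choose $y^1,y^2,\ldots$ in $\ker\omega\cap\BB_\star$ that separate the points of~$\XX$. After passing to a subsequence, $\scal{w^k}{y^i}\to0$ as $k\to\infty$, for every $i\ge0$.

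Take $\varepsilon>0$ with $\varepsilon(\norm{\bar x}+\sup_k\norm{w^k})\le1$, and define
\[
q(x)=\Bigl(\sum_{i\ge1}2^{-i}\scal{x}{y^i}^2\Bigr)^{1/2},\qquad
N(x)=\max\bigl\{|\scal{x}{y^0}|,\ \varepsilon\norm{x}\bigr\}+q(x).
\]
Since $q\le\norm{\cdot}$, the norm $N$ is equivalent to~$\norm{\cdot}$. Vectors that are aligned for~$N$ are aligned for the inner product norm~$q$, so $N$ is rotund. By dominated convergence, $q(w^k)\to0$. Hence
\[
N(\bar x\pm w^k)\longrightarrow1+q(\bar x)=N(\bar x).
\]
Let $n$ be the normalization mapping of~$N$. As $(w^k)$ is bounded, $\frac12\bigl(n(\bar x+w^k)+n(\bar x-w^k)\bigr)$ tends to $n(\bar x)$ in norm. So, for $a\in\Aff(f)$,
\[
a\bigl(n(\bar x)\bigr)=\lim_k\frac{a(n(\bar x+w^k))+a(n(\bar x-w^k))}2\le\sup_k\frac{f(\bar x+w^k)+f(\bar x-w^k)}2 ,
\]
and we conclude by~\eqref{eq:minorants}.
\end{proof}

\end{document}
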